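# LOCAL BROWNIAN SMOOTHING WITHOUT MIXING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A smoother that scales to large systems should read only a bounded part of the state and the record. Guarantees for localized particle smoothers require weak coupling. We prove guarantees without any coupling or mixing condition, measuring error per site and unit time and averaging over model-generated records. The setting is a diffusion on a $d$-dimensional lattice with compact site space, finite-range Lipschitz drift, and additive noise of strength $\gamma$ in every coordinate. We construct a one-rollout sampler with receptive field $R\ge\log_2(1/\gamma)$ whose forward KL error is $O(\log(1/\gamma)/R)$ and whose reverse KL error is $O(1/(\gamma^2R))$. The constants do not depend on the lattice size, horizon, initial law, or sensors. Over explicit ranges of $R$, no sampler with lookahead $R$ improves either rate in the worst case. A small training loss and an accurate rollout can therefore require exponentially different windows. For Gaussian sensors, the sampler's estimate of the measured quantities is nearly Bayes optimal at most signal-to-noise ratios. This estimate is computable in time linear in the lattice size and horizon, with a constant exponential in $R^{d+1}$.

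## 1 INTRODUCTION

Reconstructing a spatially extended system from noisy measurements is difficult because information accumulates over every site and time. Particle weights collapse unless the population grows exponentially with the dimension (Bengtsson et al., 2008). Practical methods therefore localize, updating each region from nearby observations (Hunt et al., 2007). Rebeschini & van Handel (2015a) justified localization for particle filters, and Finke & Singh (2017) treated smoothers. Both analyses need interactions that are weak relative to the noise. This excludes strongly coupled systems with small noise, and posterior correlations can fail to decay even when the dynamics mix (Rebeschini & van Handel, 2015b).

Brownian Smoothing (Anonymous, 2027) offers a different representation of the problem. It shifts the simulator's driving noise by a learned control and returns a trajectory in one rollout. Its optimal control is the drift of Doob's $h$-transform, which depends on the entire state and all future observations. The analysis in that work leaves network capacity aside, and its experiments show degradation beyond the training horizon. It is thus open whether a control of fixed reach can serve arbitrarily large and long problems.

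We answer this question for lattice diffusions with nondegenerate additive noise, in terms of error per site and unit time. The sampler divides space and time into tiles of side $R$. Each tile is surrounded by a halo of depth about $\log_2(1/\gamma)$, in which the noise doubles from one layer to the next. Cutting the interactions directly costs order $\gamma^{-2}$ in relative entropy per boundary site and unit time. The halo reduces this cost to order $\log(1/\gamma)$.

This area law has three consequences. First, the Doob drift is close in mean square to a local control, however strong the coupling and however long the correlations. Second, the same sampler is accurate on its own rollouts once $R\gg\gamma^{-2}$. Third, its predictions of measured quantities approach those based on the whole record, at most signal-to-noise ratios or missing-data rates. Lower bounds show that the scales $\log(1/\gamma)$ and $\gamma^{-2}$ are both necessary. Appendix A discusses earlier work, and Appendix B contains the proofs.

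## 2 Problem Statement

The sites form the lattice $(\mathbb Z/N\mathbb Z)^d$, with the sup-norm distance and $n=N^d$ sites. Each site carries a state in the torus $\mathbb T=(\mathbb R/8\mathbb Z)^p$; the period 8 is only a normalization. On $[0,T]$, with $T$ an integer,

$$dX^i_t=b_i(t,X_t)\,dt+\gamma\,dW^i_t,\qquad X_0\sim p_0,\qquad 0<\gamma\le\tfrac12. \tag{1}$$

The $W^i$ are independent Brownian motions, and $p_0$ is arbitrary. Our only assumption on the measurable drift is

$$|b_i|\le L,\qquad |b_i(t,x)-b_i(t,x')|\le L\sum_{j:\,|j-i|\le1}\operatorname{dist}(x^j,x'^j). \tag{2}$$

The constant $L$ need not be small, so chaotic, metastable, and ordered systems are included.

At each point $z=(i,m)$, $m=1,\dots,T$, we observe $Y_z\sim g_z(\cdot\mid X^i_m)$, independently given the path. The densities $g_z$ are positive and otherwise arbitrary. A density that does not depend on the state represents an absent sensor.

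Let $P$ be the law of the path and $P_y$ its posterior given $Y=y$. A sampler is a kernel $Q_y$. We study

$$\mathcal E_{\rm fwd}=\frac{\mathbb E\,D_{\rm KL}(P_Y\|Q_Y)}{nT},\qquad \mathcal E_{\rm rev}=\frac{\mathbb E\,D_{\rm KL}(Q_Y\|P_Y)}{nT},$$

where $Y$ is generated by the model. The forward error is the excess loss of conditional maximum likelihood and is evaluated on true trajectories. The reverse error is evaluated on the sampler's own trajectories. Unless stated otherwise, $C$ depends only on $d,p,L$.

## 3 Local Brownian Smoothing

### 3.1 Tiles with a noisy halo

Set $w=\lceil\log_2(1/\gamma)\rceil$. Fix an integer $R$ that divides $N$ and satisfies $w\le R\le T$. Partition the lattice into cubes $B$ of side $R$. Partition time into slabs $[a,a']$, where $a=0,R,2R,\dots$ and $a'=\min(a+R,T)$. A *tile* consists of a cube and a slab, and it owns the observations in $B\times\{a+1,\dots,a'\}$.

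Let $B^+$ contain the sites within distance $w$ of $B$. We call $B$ the *core* and $B^+\setminus B$ the *halo*. The *tile model* starts from a uniform $Z_a\in\mathbb T^{B^+}$ and follows

$$dZ^i_t=b_i(t,Z_t)\,dt+\gamma_i\,d\widetilde W^i_t,\qquad \gamma_i=2^{\operatorname{dist}(i,B)}\gamma,\qquad i\in B^+. \tag{3}$$

Coordinates outside $B^+$ are set to zero when evaluating $b_i$. The tile's observations are emitted from $Z$ through the original sensors.

### 3.2 Posterior sampling in one rollout

Tile paths are joined by

$$X^i_t=Z^i_t+(a+1-t)_+\,D^i,\qquad i\in B,\quad t\in[a,a'], \tag{4}$$

where $D^i\in[-4,4)^p$ represents $X^i_a-Z^i_a$. The joined path is continuous and equals the tile path at every observation point.

**Algorithm 1** Local Brownian Smoothing

1. Draw $X_0\sim p_0$.
2. For each slab, draw every tile path $Z$ independently from the posterior of equation 3, given that tile's observations.
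3. Extend $X$ through the slab by equation 4.

Step 2 is a Brownian Smoothing problem on at most $(3R)^d$ sites and horizon $R$. The output is a rollout of equation 1 with shifted driving noise; Corollary 1 identifies the shift. For autonomous, translation-invariant models, one tile sampler serves every $p_0$, every $N\ge4R$, and every $T$, provided $R$ divides $N$ and $T$.

We analyze exact tile posteriors. Section 4.2 gives a finite implementation of the resulting estimates, and Appendix B.4 treats learned tile samplers.

## 4 Theoretical Analysis

Let $P^\circ$ be the path law obtained by joining independent *unconditioned* tile paths. The likelihood factorizes over tiles, so Algorithm 1 samples exactly the posterior of $P^\circ$. We first compare the two priors, then derive guarantees for trajectories and predictions, and finally prove lower bounds.

### 4.1 The area law and trajectory error

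**Lemma 1 (Area law).** $D_{\rm KL}(P\|P^\circ)\le C\,nT\log(1/\gamma)/R$.

**Lemma 2 (Cost of the seams).** $\log\int(dP^\circ/dP)^2\,dP\le C\,nT/(\gamma^2R)$.

The proof of Lemma 1 blurs the true trajectory by an amount $\gamma_i$ at each halo site. Neighboring blur levels differ by at most a factor of two. The drift error at every site is therefore comparable to that site's noise, and each layer has bounded entropy cost.

**Theorem 1 (Local smoothing without mixing).** *Under the assumptions of Sections 2 and 3.1, Algorithm 1 satisfies*

$$\mathcal E_{\rm fwd}\le\frac{C\log(1/\gamma)}{R},\qquad \mathcal E_{\rm rev}\le\frac{C}{\gamma^2R}. \tag{5}$$

*The constant is independent of $N$, $T$, $p_0$, $\gamma$, and the sensors.*

Let $u$ be the exact posterior control, so that $X$ has drift $b+\gamma u$ under $P_y$. Under the regularity assumptions of Anonymous (2027), $u=\gamma\nabla\log h$, where $h$ is the likelihood of future observations. Call a control *$R$-local* if its value at $(i,t)$ depends only on sites within distance $R$ of $i$, through their states on $[t-R,t]$ and their observations in $[t-R,t+R]$.

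**Corollary 1 (Locality of the Doob drift).** *Under Algorithm 1, the path has drift $b+\gamma v$ for an $R$-local control $v$. Along true trajectories,*

$$\frac1{nT}\,\mathbb E\int_0^T\|u_t-v_t\|^2\,dt\le\frac{C\log(1/\gamma)}R. \tag{6}$$

Half of the left side is the excess control loss in the continuous-time Brownian Smoothing objective. Restricting the receptive field thus has a cost per site and unit time that does not grow with the problem.

### 4.2 Predictions from the whole record

Small KL error per site does not by itself imply accurate marginals. Lemma 1 gives more, because it holds simultaneously for all sensors.

For Gaussian sensors, let $Y_z=\sqrt s\,\varphi_z(X^i_m)+V_z$, with standard normal $V_z\in\mathbb R^q$ and measurable $|\varphi_z|\le1$. Write $\varphi$ for the vector of all measured quantities. Let $m_s$ and $m_s^\circ$ be its means under $P_Y$ and $Q_Y$, and put $\operatorname{mmse}(s)=\mathbb E\|\varphi-m_s\|^2/(nT)$.

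**Theorem 2 (Local predictions are nearly Bayes optimal).** *Under the assumptions of Theorem 1, let $\delta=C\log(1/\gamma)/R$.*

*(a) For Gaussian sensors,*

$$\int_0^\infty\frac{\mathbb E\|m_s-m_s^\circ\|^2}{nT}\,ds\le\delta. \tag{7}$$

*Moreover, fix any $s>\eta>0$ and degrade the record to a signal-to-noise ratio drawn uniformly from $[s-\eta,s]$. The resulting local estimate has mean square error per point at most $\operatorname{mmse}(s-\eta)+\delta/\eta$.*

*(b) For arbitrary sensors, let $S$ retain each observation independently with probability $\theta$. With $P^\circ$ also denoting the surrogate law of the observations,*

$$\int_0^1\frac1{nT}\sum_z\mathbb E\,D_{\rm KL}\big(P(Y_z\mid Y_{S\setminus z})\,\big\|\,P^\circ(Y_z\mid Y_{S\setminus z})\big)\,d\theta\le\delta. \tag{8}$$

In part (a), the local estimate has excess risk at most $\sqrt\delta$ outside a set of signal-to-noise ratios of length $\sqrt\delta$. Part (b) gives the corresponding statement for the full predictive law of a held-out measurement. In both cases the benchmark uses the whole record, while the prediction uses one tile.

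**Proposition 1 (Linear cost).** *For Gaussian sensors, weight $M$ independent simulations of each tile model by their likelihoods. The weighted means approximate $m_s^\circ$ with mean square error per point at most $\exp\{C_q(1+s)R^{d+1}\}/M$, where $C_q$ depends only on $q$.*

The work is linear in $nT$. For fixed $s$ and fixed target values of $\delta$ and the Monte Carlo error, $M$ is quasi-polynomial in $1/\gamma$. For autonomous, translation-invariant models, one library of simulations serves all tiles and records.

### 4.3 Both scales are necessary

A sampler has *lookahead $R$* if, for every $t$, its law of $X_{[0,t]}$ depends on the record only through observations up to time $t+R$. This class contains Algorithm 1. It also allows unlimited memory, spatial reach, and computation.

**Theorem 3 (Lower bounds).** *There are absolute constants $c,C_0,\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$, $R\ge C_0\log(1/\gamma)$, and $T\ge4R+1$. On every lattice there are models satisfying equation 2, with $p=1$, $L=15$, and time-dependent drift, such that:*

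*(a) if $R\le1/\gamma$, every sampler with lookahead $R$ has $\mathcal E_{\rm fwd}\ge c\log(1/\gamma)/R$;*

*(b) if $R\le e^{c/\gamma^2}$, every sampler with lookahead $R$ has $\mathcal E_{\rm rev}\ge c\min\{1,1/(\gamma^2R)\}$.*

*The models may depend on $R$ and $\gamma$, and differ between the two parts.*

Part (b) uses a repeated double-well decision. For $\log(1/\gamma)\ll R\le\gamma^{-2}$, Theorem 1 makes its forward error tend to zero, while every sampler with that lookahead has reverse error bounded below. A window chosen from the training loss alone can therefore be exponentially too short for accurate rollouts.

## 5 Discussion and Limitations

For the models considered here, localization does not require correlations to decay. It is enough that the information crossing a boundary is proportional to its area. Geometric noise inflation makes the proportionality constant logarithmic in the noise level.

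The guarantees are per site and unit time; they do not give small total variation error for the whole path. Theorem 2 concerns measured quantities and averages over signal-to-noise ratios or missing-data rates. It does not guarantee the posterior of unobserved coordinates. The analysis is in continuous time, so Euler error is separate, and it does not cover rank-deficient noise. Proposition 1 has a large constant, and we do not prove that neural training reduces it. Finally, the lower bounds concern lookahead and do not determine the smallest spatial radius when lookahead is unlimited.

## A RELATED WORK

**Localized inference.** Rebeschini & van Handel (2015a) and Finke & Singh (2017) control local errors under weak coupling. Our conclusions are averaged over sites and records, but allow arbitrary coupling. The closest result without a mixing assumption is that of El Alaoui & Montanari (2021). They show that local estimation is nearly optimal on amenable graphs when a small amount of side information is supplied. Theorem 2 follows the same principle, with an explicit rate for diffusion priors and logarithmic dependence on the process noise.

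**Short windows and area laws.** Sharan et al. (2018) bound the average error of short-memory prediction by past–future information, without mixing. A recent preprint (arXiv:2612.21956) develops this approach for continuous states. Our treatment of slab boundaries is related. Block decompositions and information area laws are classical; see Wolf et al. (2008). Logarithmic entropy per unit volume appears for dissipative PDEs in Collet & Eckmann (1999).

**Local generative models.** Xi (2026) relates transfer across system sizes to quasi-locality of the score. Zhang et al. (2026) study the failure of score locality near phase transitions. Corollary 1 is compatible with such failures because it bounds an integral over time.

**Ingredients of the construction.** Boundary relaxation zones are standard in regional forecasting (Davies, 1976), and couplings by Girsanov shifts are standard in ergodic theory (Glatt-Holtz et al., 2017). The identities behind Theorem 2 are Verdú's (2010) mismatched estimation formula and a relative entropy version of the area theorem (Ashikhmin et al., 2004). Our contribution is the geometrically inflated halo, the resulting logarithmic area law, and the matching lookahead bounds.

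## B PROOFS

### B.1 Entropy inequalities

Let $\beta$ be a Brownian motion and $\vartheta$ a progressively measurable process in the same filtration. The law of $\beta+\int\vartheta\,dt$ has entropy at most $\frac12\mathbb E\int\|\vartheta\|^2dt$ relative to Wiener measure (Föllmer's inequality; Lehec, 2013, Proposition 1).

Suppose $dZ=(f(t,Z)+\Sigma\vartheta)\,dt+\Sigma\,d\beta$, with $f$ Lipschitz in the state and $\Sigma$ constant. Let $\Pi$ be the solution law with $\vartheta=0$ and initial law $\nu$. Applying the solution map and the chain rule gives

$$D_{\rm KL}(\mathcal L(Z)\|\Pi)\le D_{\rm KL}(\mathcal L(Z_a)\|\nu)+\tfrac12\mathbb E\int\|\vartheta\|^2dt. \tag{9}$$

We also use the variational inequality and its standard consequence for events:

$$\mathbb E_\nu f\le D_{\rm KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^f,\qquad D_{\rm KL}(\nu\|\nu')\ge\nu(A)\log\frac1{\nu'(A)}-\log2. \tag{10}$$

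### B.2 Proof of Lemma 1

*Proof.* We construct all tile paths from one true trajectory $X$.

**The coupling.** For each tile, draw independent vectors $\xi^i$, $i\in B^+$, uniform on $[-\gamma,\gamma]^p$. Draw independent Brownian motions $\widetilde W^i$ for its halo. These variables are fresh for every tile. Define $\mathbb R^p$-valued processes by

$$e^i_t=(a+1-t)_+\,\xi^i\qquad(i\in B),$$

$$de^i_t=-e^i_t\,dt+\gamma_i\,d\widetilde W^i_t-\gamma\,dW^i_t,\qquad e^i_a=\xi^i\qquad(i\in B^+\setminus B).$$

Set $Z^i=X^i+e^i$ on the torus. On the core, $D^i=-\xi^i$. Hence equation 4, applied to $X_0$ and these tile paths, returns exactly $X$.

The halo processes are Ornstein–Uhlenbeck processes, and $\gamma\le\gamma_i$. Thus

$$\mathbb E|e^i_t|^2\le2p\gamma_i^2\qquad(i\in B^+). \tag{11}$$

**Independent drivers.** Put $\beta^i=W^i$ on the core and $\beta^i=\widetilde W^i$ on the halo. The term $-\gamma\,dW^i$ cancels the true noise in the halo, so

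$$dZ^i=\big(b_i(t,Z)+\gamma_i\vartheta^i\big)dt+\gamma_i\,d\beta^i,\qquad \vartheta^i=\frac{b_i(t,X)-b_i(t,Z)+r^i}{\gamma_i}.$$

Here $r^i=-\xi^i\mathbf 1_{t<a+1}$ on the core and $r^i=-e^i$ on the halo. Cores are disjoint and halo drivers are fresh. The drivers of all tiles in one slab therefore form a standard Brownian motion in the joint filtration, although the halos overlap.

**Cost of the drift.** If $\operatorname{dist}(i,B)<w$, every neighbor $j$ of $i$ lies in $B^+$ and has $\gamma_j\le2\gamma_i$. Equations 2 and 11 give $\mathbb E|\vartheta^i_t|^2\le C$. If $\operatorname{dist}(i,B)=w$, then $\gamma_i\ge1$, and the same bound follows from $|b_i|\le L$ and equation 11.

For $t>a+1$, we have $\vartheta^i_t=0$ whenever $i$ and all its neighbors lie in $B$. Since $w\le R$, at most $CwR^{d-1}$ other sites remain. Each tile therefore contributes

$$\sum_{i\in B^+}\mathbb E\int_a^{a'}|\vartheta^i_t|^2dt\le C\big(R^d+R\cdot wR^{d-1}\big)\le CR^d\log(1/\gamma).$$

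**Cost of the initial states.** Condition on the true path up to time $a$ and on all earlier tiles. The variables $Z^i_a$ are then independent and uniform on cubes of side $2\gamma$. Their entropy relative to the uniform law is $p|B^+|\log(4/\gamma)\le CR^d\log(1/\gamma)$ per tile.

Apply equation 9 jointly to the $n/R^d$ tiles of the slab. Their conditional law has expected entropy at most $Cn\log(1/\gamma)$ relative to the product of tile models. By convexity, the same bound holds when conditioning only on $X_0$ and earlier tiles. There are at most $2T/R$ slabs, so the chain rule gives

$$D_{\rm KL}\Big(\mathcal L\big(X_0,(Z)_{\rm tiles}\big)\,\Big\|\,p_0\otimes\bigotimes_{\rm tiles}\Pi_{\rm tile}\Big)\le\frac{CnT\log(1/\gamma)}R, \tag{12}$$

where $\Pi_{\rm tile}$ is the law of equation 3. The joining map sends these two laws to $P$ and $P^\circ$. Data processing completes the proof. □

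### B.3 Proof of Lemma 2

*Proof.* Work on the space carrying $X_0$ and the independent tile models, with law $\mathbb P^\circ$. Let $\beta$ collect their core drivers. Equations 3 and 4 give

$$dX^i=\big(b_i(t,X)+\gamma\vartheta^i\big)dt+\gamma\,d\beta^i,\qquad \vartheta^i=\frac{b_i(t,Z)-b_i(t,X)-D^i\mathbf 1_{t<a+1}}{\gamma}.$$

We have $|\vartheta^i|\le C/\gamma$. After the first time unit of a slab, $\vartheta^i$ vanishes except at the $O(n/R)$ sites on core boundaries. Hence, on every path,

$$\int_0^T\|\vartheta\|^2dt\le A:=\frac{CnT}{\gamma^2R}.$$

Define $d\mathbb P'/d\mathbb P^\circ=\exp(-\int\vartheta\cdot d\beta-\frac12\int\|\vartheta\|^2dt)$. By Girsanov's theorem, $X$ has law $P$ under $\mathbb P'$. Moreover,

$$\mathbb E^\circ\frac{d\mathbb P^\circ}{d\mathbb P'}=\mathbb E^\circ\Big[e^{\int\vartheta\cdot d\beta-\frac12\int\|\vartheta\|^2dt}\;e^{\int\|\vartheta\|^2dt}\Big]\le e^A.$$

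The left side equals $\int(d\mathbb P^\circ/d\mathbb P')^2d\mathbb P'$. Conditional Jensen's inequality shows that it can only decrease on passing to the laws of $X$. □

### B.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $\mathbf P$ and $\mathbf P^\circ$ be the joint laws of $(X,Y)$ under the two priors. Let $\mu$ and $\mu^\circ$ be their record marginals. The sensors agree, so

$$D_{\rm KL}(P\|P^\circ)=D_{\rm KL}(\mu\|\mu^\circ)+\mathbb E\,D_{\rm KL}(P_Y\|Q_Y). \tag{13}$$

Lemma 1 bounds both terms on the right. This proves the forward bound.

Now let $\mathbf G(dx,dy)=\mu(dy)Q_y(dx)$. Then

$$D_{\rm KL}(\mathbf G\|\mathbf P^\circ)=D_{\rm KL}(\mu\|\mu^\circ),\qquad D_{\rm KL}(\mathbf G\|\mathbf P)=\mathbb E\,D_{\rm KL}(Q_Y\|P_Y).$$

Apply equation 10 with $f=\log(dP^\circ/dP)$:

$$D_{\rm KL}(\mathbf G\|\mathbf P)=D_{\rm KL}(\mathbf G\|\mathbf P^\circ)+\mathbb E_{\mathbf G}f\le2D_{\rm KL}(\mu\|\mu^\circ)+\log\int\Big(\frac{dP^\circ}{dP}\Big)^2dP.$$

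Lemmas 1 and 2, together with $\log(1/\gamma)\le\gamma^{-2}$, give the reverse bound. □

*Proof of Corollary 1.* Fix $y$. Under $Q_y$, conditional on the path up to time $a$, the core paths in the next slab are independent. Each depends on the past only through $X^B_a$, and on $y$ only through its own tile.

The law of one such path is equivalent to that of $\gamma$ times Brownian motion started at $X_a^B$. Indeed, it comes from a bounded drift, followed by reweighting with a positive likelihood. Martingale representation and Girsanov's theorem give it a drift $f^B$ that depends only on $X^B_{[a,t]}$ and the tile's observations. The control

$$v^i_t=\big(f^{B,i}_t-b_i(t,X_t)\big)/\gamma$$

is therefore $R$-local and generates $Q_y$.

For diffusion laws with the same noise coefficient, finite relative entropy dominates half the expected squared drift difference in noise units (Léonard, 2012). Thus $\frac12\mathbb E_{P_y}\int\|u-v\|^2dt\le D_{\rm KL}(P_y\|Q_y)$. Average over $y$ and apply Theorem 1. □

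**Learned tile samplers.** The coupling in Appendix B.2 turns a true simulation into training pairs $(Z,Y_{\rm tile})$. Replace each tile posterior $\Pi_{\rm tile}(\cdot\mid y)$ by an equivalent learned law $\widehat q(\cdot\mid y)$. Since $Z=X$ at observation points, equation 13 also applies to the extended laws in equation 12. Data processing then gives

$$\mathcal E_{\rm fwd}\le\frac{C\log(1/\gamma)}R+\frac1{nT}\sum_{\rm tiles}\mathbb E\log\frac{d\Pi_{\rm tile}(\cdot\mid Y_{\rm tile})}{d\widehat q(\cdot\mid Y_{\rm tile})}(Z),$$

whenever these expectations exist. Each summand is a difference of conditional maximum likelihood losses on the training pairs.

### B.5 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* For part (a), consider $\Xi_r=r\varphi+\beta_r$, where $\beta$ is an independent Brownian motion. The variable $\Xi_r/\sqrt r$ is a record at signal-to-noise ratio $r$, and it is sufficient for $\varphi$ given $\Xi_{[0,r]}$. In its own filtration, $\Xi$ has bounded drift $m_r$ under $P$ and $m_r^\circ$ under $P^\circ$. Girsanov's theorem and data processing give

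$$\frac12\int_0^s\mathbb E\|m_r-m_r^\circ\|^2dr\le D_{\rm KL}(P\|P^\circ).$$

Letting $s\to\infty$ proves equation 7.

Orthogonality gives $\mathbb E\|\varphi-m_r^\circ\|^2=nT\operatorname{mmse}(r)+\mathbb E\|m_r-m_r^\circ\|^2$. Average over $r\in[s-\eta,s]$ and use that $\operatorname{mmse}$ is nonincreasing. A record at ratio $r$ is obtained as $\sqrt{r/s}\,Y+\sqrt{1-r/s}\,V'$, with fresh standard normal $V'$.

For part (b), let $F(S)$ be the KL divergence between the two laws of $Y_S$. Differentiating the polynomial $\theta\mapsto\mathbb EF(S)$ gives

$$\frac d{d\theta}\mathbb EF(S)=\sum_z\mathbb E\big[F(S\cup z)-F(S\setminus z)\big].$$

By the chain rule, each summand is the corresponding term in equation 8. The integral over $[0,1]$ equals $D_{\rm KL}(\mu\|\mu^\circ)$, which is bounded by equation 13 and Lemma 1. □

*Proof of Proposition 1.* For a scalar function bounded by one, self-normalized importance sampling with weights $G$ has mean square error at most $4\,\mathbb E[G^2]/(M(\mathbb EG)^2)$ (Agapiou et al., 2017, Theorem 2.1). For one tile and a fixed record,

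$$\frac{\mathbb E[G^2]}{(\mathbb EG)^2}\le\frac{\sup G}{\inf G}\le\exp\Big(2\sqrt s\sum_{z\in\rm tile}|y_z|+\frac s2R^{d+1}\Big).$$

Under the true model, $|Y_z|\le\sqrt s+|V_z|$, with independent Gaussian $V_z$. The expectation of the right side is at most $\exp\{C_q(1+s)R^{d+1}\}$. Sum over the $q$ components and enlarge $C_q$. □

### B.6 Proof of Theorem 3

*Proof.* Use independent, identical sites on $\mathbb R/8\mathbb Z$, started at zero. Constants in this proof are absolute, $C_0$ is large, and $\gamma$ is small.

**The model.** Let $f$ be the 4-periodic function with $f(x)=x$ on $[-1,1]$ and $f(x)=2-x$ on $[1,3]$. It is odd, with unstable points $0,4$ and wells at $\pm2$. Set $U_\pm=\pm[1/2,7/2]$. Let $f_0(x)=-x$ on $[-15/4,15/4]$, extended linearly across the remaining arc. Both drifts satisfy equation 2 with $L=15$.

Divide time into periods of length $4R+1$. Within each period, use the following drifts:

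- On $[0,R]$, use $f$.
- On $[R,2R]$, use $f_0$.
- For part (a), use $f$ on $[2R,\,2R+\frac34\log(1/\gamma)]$ and zero for the rest of the period.
- For part (b), use $f$ on all of $[2R,4R+1]$.

Observe only at the end of each period, through $X+\gamma V$ modulo 8. There are $J\ge cT/R$ complete periods. Write $t_j$ for the start of period $j$, $Y_j$ for its observations, and $\omega=\min(R,\gamma^{-2})$.

**Settling in a well.** Under drift $f$, from any start, with probability at least $1-e^{-c\omega}$ the path lies in a single set $U_\pm$ throughout $[R,2R+1]$.

To see this, note that within distance one of an unstable point the dynamics are linear. The corresponding Gaussian process has standard deviation at least $\gamma e^R/2$ at time $R$. The probability of remaining in that neighborhood until time $R$ is therefore at most $Ce^{-R}/\gamma\le e^{-R/2}$.

After reaching $\pm[1,3]$, the path can leave $U_\pm$ only by crossing an interval of length $1/2$ against a drift of at least $1/2$. This requires $\gamma|W_t-W_r|\ge(1+t-r)/2$ for some $r<t$. The oscillation of $W$ on some unit interval must then be at least $1/(4\gamma)$, which has probability at most $CRe^{-c/\gamma^2}$. The assumed upper bound on $R$, with a sufficiently small constant, proves the claim.

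**Resetting.** From $U_\pm$, the process with drift $f_0$ agrees with an Ornstein–Uhlenbeck process for time $R$, except with probability $CRe^{-c/\gamma^2}$. Its final law is within total variation $Ce^{-R}/\gamma+CRe^{-c/\gamma^2}$ of $\mathcal N(0,\gamma^2/2)$. Combining this with the settling estimate, for every history before $t_j$,

$$\big\|\mathcal L(X^i_{t_j+2R}\mid\text{history})-\mathcal N(0,\gamma^2/2)\big\|_{\rm TV}\le C\gamma. \tag{14}$$

**Part (a).** The sampler's conditional law of $X_{[t_j,t_j+3R]}$, given the earlier path, depends on the record only through $Y_{<j}$. The chain rule, data processing, the Markov property, and independence of sites give

$$\mathbb E\,D_{\rm KL}(P_Y\|Q_Y)\ge\sum_{j,i}I\big(X^i_{t_j+3R};Y^i_j\mid X^i_{t_j}\big). \tag{15}$$

Start the expanding phase from $\mathcal N(0,\gamma^2/2)$. The linear solution is $e^t$ times a Gaussian martingale of variance at most $\gamma^2$, and $e^t\le\gamma^{-3/4}$. It leaves $[-1,1]$ with probability at most $\gamma$, and its final variance is at least $\gamma^{1/2}/2$. By equation 14, given $X^i_{t_j}$, the state $X^i_{t_j+3R}$ lies in any fixed arc of length $2\gamma^{1/3}$ with probability at most $C\gamma^{1/12}$.

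The observation differs from this state by a Gaussian of standard deviation $\gamma\sqrt{R+2}\le2\gamma^{1/2}$. Consider the event that their distance is at most $\gamma^{1/3}$. It has probability at least $1/2$ under their conditional joint law, and at most $C\gamma^{1/12}$ under the product of the conditional marginals. By equation 10, every term in equation 15 is at least $c\log(1/\gamma)$. Summing proves part (a).

**Part (b).** Let $S^i_j$ be the sign of $Y^i_j$, represented in $[-4,4)$, and define

$$A^i_j=\{X^i_{t_j+3R}\notin U_{S^i_j}\}.$$

The settling estimate and the Gaussian sensor tail give $\mathbf P(A^i_j\mid\text{history before }t_j)\le e^{-c\omega}$. Independence of sites and successive conditioning imply

$$\mathbb E_{\mathbf P}\exp\Big(c\omega\sum_{i,j}\mathbf 1_{A^i_j}\Big)\le2^{nJ}.$$

Now let $\mathbf G(dx,dy)=\mu(dy)Q_y(dx)$ for any sampler with lookahead $R$. By equation 14 and symmetry, both values of $S^i_j$ have probability at least $1/3$ given $Y_{<j}$. Under $\mathbf G$, the state $X_{t_j+3R}$ is conditionally independent of $Y_j$ given $Y_{<j}$. Since $U_+$ and $U_-$ are disjoint, $\mathbf G(A^i_j)\ge1/3$. Equation 10 yields

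$$\mathbb E\,D_{\rm KL}(Q_Y\|P_Y)=D_{\rm KL}(\mathbf G\|\mathbf P)\ge nJ\big(c\omega/3-\log2\big)\ge c'nJ\omega.$$

Dividing by $nT$ proves part (b). □
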